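\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sr}{sr}

\title{\bf Almost every orientation-preserving, positive, or two-mode planar switched linear system has the oligo-vertex property}
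\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of matrices has the oligo-vertex property if the convex hull of the states that its switched linear system reaches in $k$ steps has polynomially many vertices. Wu and He showed that this property makes optimal switching with a convex terminal reward polynomially solvable, and asked whether every finite set of $2\times2$ matrices has it. We prove that it holds on an open set of full measure in three classes of real $2\times 2$ tuples: tuples with positive determinants, tuples with positive entries, and arbitrary pairs. On this set the number of vertices is $O(k)$, with two exceptions. The bound is $O(k^2)$ when the system preserves a cone up to sign, and a polynomial of system-dependent degree when a scaled rotation dominates the other modes. For positive determinants one parameter suffices: under an explicit nondegeneracy condition, composing all modes with a common rotation gives the property for all angles outside a set of Hausdorff dimension zero. In every dimension $n\ge3$, by contrast, there is an open set of systems for which every switching sequence produces a vertex.
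\end{abstract}

\section{Introduction}

Choosing a schedule of treatments, gears or operating modes often amounts to choosing the order in which to multiply a few given matrices. The underlying model is the switched linear system
\begin{equation}\label{eq:sys}
x(k+1)=T_kx(k),\qquad T_k\in\Sigma,\qquad x(0)=a,
\end{equation}
where $\Sigma=(A_1,\dots,A_m)$ is a tuple of real $n\times n$ matrices, called \emph{modes}. Wu and He~\cite{WH} studied the following problem (P).
\begin{framed}
\noindent For a horizon $K$ and a convex function $f$, choose $T_0,\dots,T_{K-1}$ in \eqref{eq:sys} so that $f(x(K))$ is as large as possible.
\end{framed}
Let $P_k(\Sigma,a)$ be the convex hull of the possible values of $x(k)$, and let $N_k(\Sigma)$ be the largest number of its vertices over all $a$. The algorithm of~\cite{WH} solves (P) by computing these polytopes one after another. It takes polynomially many operations if $N_k(\Sigma)$ is bounded by a polynomial in $k$. This is the \emph{oligo-vertex property}.

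Wu and He established the property for several special families, all of measure zero, and asked whether it holds for all rational, or all real, $2\times2$ matrices. Their algorithm solved random planar instances quickly, and they suspected that random instances lose the property in larger dimensions. We address both the planar question and this suspicion from the point of view of measure.

\begin{theorem}\label{thm:ae}
For every $m\ge2$ there is an open set $\cG$ of $m$-tuples of real $2\times2$ matrices, all with the oligo-vertex property, that contains
\begin{enumerate}
\item[(i)] Lebesgue almost every tuple of matrices with positive determinants;
\item[(ii)] almost every tuple of matrices with positive entries;
\item[(iii)] almost every pair of matrices, when $m=2$.
\end{enumerate}
Every $\Sigma\in\cG$ satisfies $N_k(\Sigma)=O(k)$, except possibly in two cases. If $\Sigma$ or $-\Sigma$ is similar to a tuple with positive entries, the bound is $O(k^2)$. If, in some Euclidean norm, one mode is a scaled rotation of larger norm than all other modes, the degree of the bound depends on $\Sigma$. All constants depend on $\Sigma$.
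\end{theorem}

Class (i) contains all sampled continuous-time systems, whose modes are matrix exponentials. In this class a single random number is enough. Let $R_\theta$ be the rotation by $\theta$. The condition number of a matrix is the ratio of its larger singular value to its smaller one.

\begin{theorem}\label{thm:rot}
Let $A_1,\dots,A_m$, $m\ge2$, be real $2\times2$ matrices with positive determinants. Suppose that their condition numbers are distinct and greater than $1$, and that $\det(A_i\pm A_j)\ne0$ for $i\ne j$. Then $(R_\theta A_1,\dots,R_\theta A_m)\in\cG$ for all $\theta$ outside a closed set of Hausdorff dimension zero.
\end{theorem}

\begin{example}
Theorem~\ref{thm:rot} applies to the three matrices
$\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$,
$\left[\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}2&0\\0&3\end{smallmatrix}\right]$.
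\end{example}

\begin{theorem}\label{thm:high}
For all $n\ge3$ and $m\ge2$ there is a nonempty open set of $m$-tuples of $n\times n$ matrices with positive determinants on which $N_k(\Sigma)=m^k$ for every $k$.
\end{theorem}

Theorem~\ref{thm:ae} does not decide the property for every rational tuple. It also does not cover all tuples of three or more modes in which some determinant is negative. Section~\ref{sec:open} identifies the case that is missing.

\subsection*{Our contributions}
\begin{enumerate}
\item We give an open sufficient condition for the oligo-vertex property. It asks that \emph{optimal} products that differ in an end factor have separated singular directions. Nothing is required of the other products.
\item We prove that this condition is typical in the three classes, outside the easy case of a dominating rotation. An exchange argument shows that if it fails, then a subexponentially small fraction of all pairs of optimal products nearly collide. Analytic continuation in a parameter shows that any given pair does so only on an exponentially small set.
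\item We show that parts (i) and (iii) of Theorem~\ref{thm:ae} fail in every higher dimension. In particular, a pair with independent uniform entries, as in the experiments of~\cite{WH}, has the property with probability one for $n=2$ and with probability less than one for $n\ge3$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:words} proves the sufficient condition, and Section~\ref{sec:types} sorts typical planar systems into three types. Theorems~\ref{thm:rot}, \ref{thm:ae} and~\ref{thm:high} are proved in Sections~\ref{sec:family}, \ref{sec:pairs} and~\ref{sec:high}, respectively. Section~\ref{sec:open} lists open problems.

\section{Related Work}\label{sec:related}

The families treated in~\cite{WH} include commuting matrices, sets with at most one matrix of rank greater than one, $2\times2$ pairs with a common eigenvector, and binary $2\times 2$ pairs. For the last family the bound obtained there is $O(k^4)$. The algorithm is related to the invariant polytope method of Guglielmi and Protasov~\cite{GP}.

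Products of extremal growth have been studied through the joint spectral radius~\cite{Ju} and through Mather sets~\cite{Mo}. The closest result to ours is due to Bochi and Rams~\cite{BR}, who build on Bousch and Mairesse~\cite{BM}. They prove that the Mather sets of a $2\times2$ tuple have zero entropy if all products are dominated and a non-overlapping condition holds. Our separation condition is their non-overlapping condition restricted to optimal words, and our exchange argument is a counting relative of their geometric one. The difference is that we prove non-overlapping instead of assuming it, and we need no invariant family of cones. Laskawiec~\cite{La} classified the spectrum maximizing products of pairs in several regions, including all pairs with a negative determinant. We use his symmetrization in Section~\ref{sec:pairs}.

Making a rotation angle complex, so that the modes map a disc into itself, is an idea of Herman~\cite{He}; see also Avila and Bochi~\cite{AB}. Zero-dimensional exceptional sets in analytic families of iterated function systems appear in the work of Hochman~\cite{Ho}. Solomyak and Takahashi~\cite{ST} prove exponential separation of products for almost every positive tuple. These results bound distances between all products from below by an exponentially small quantity. We need a constant lower bound, for optimal products only.

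\section{Optimal Words and the Number of Vertices}\label{sec:words}

\subsection{Notations}
Until Section~\ref{sec:high}, $\Sigma$ consists of $m\ge2$ invertible real $2\times2$ matrices. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms, and $\sr(M)$ for the spectral radius. Constants may depend on $\Sigma$, but not on words or vectors.

For a word $w=i_1\cdots i_L$ put $A_w=A_{i_1}\cdots A_{i_L}$. Thus the \emph{first} letter of a word is applied \emph{last}. The joint spectral radius is $\rho=\lim_L\max_{|w|=L}\|A_w\|^{1/L}$.

A \emph{language} $\cL$ is a set of words that is closed under taking factors and has words of every length. Let $\cL_L$ be its set of words of length $L$. Its entropy is
\[
h(\cL)=\lim_L\tfrac1L\log|\cL_L|=\inf_L\tfrac1L\log|\cL_L|.
\]
Let $\cL[\ell]\supseteq\cL$ consist of the words all of whose factors of length at most $\ell$ lie in $\cL$. There are only countably many languages of this form, and $h(\cL[\ell])\to h(\cL)$ as $\ell\to\infty$.

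For $M\in GL_2(\C)$ with singular values $\sigma_1\ge\sigma_2$, put $\delta(M)=\sigma_2/\sigma_1=|\det M|/\|M\|^2$. Let $U(M)$ be the line spanned by a top left singular vector, chosen arbitrarily if $\delta(M)=1$. The formula $d(x,y)=|\det(x,y)|/(|x||y|)$ defines a metric on lines. The singular value decomposition gives
\begin{equation}\label{eq:svd}
d(Mx,U(M))\le\frac{\delta(M)\|M\||x|}{|Mx|},\qquad d(Mx,My)\ge\delta(M)\,d(x,y).
\end{equation}

\subsection{Domination}
A language $\cL$ is \emph{dominated} at $\Sigma$ if $\delta(A_w)\le C\lambda^{|w|}$ for all $w\in\cL$, with constants $C$ and $\lambda<1$. The next lemma is a standard property of domination; compare~\cite{BG,BPS}.

\begin{lemma}\label{lem:dom}
Let $\cL$ be dominated at $\Sigma$. There are $\ell$, $C$, $\lambda<1$ and a complex neighborhood of $\Sigma$ on which, for all $uv\in\cL[\ell]$,
\[
\delta(A_u)\le C\lambda^{|u|},\quad d(U(A_{uv}),U(A_u))\le C\lambda^{|u|},\quad d(U(A_{uv}^\top),U(A_v^\top))\le C\lambda^{|v|}.
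\]
\end{lemma}
\begin{proof}
The group $GL_2(\C)$ acts isometrically on hyperbolic $3$-space, with $\dist(o,Mo)=-\log\delta(M)$ for a base point $o$. We use the local-to-global principle and the stability of quasi-geodesics~\cite[Chapter~3]{CDP} in the following form. Given $a\ge1$ and $b\ge0$, there are $\ell,a',b'>0$ such that every sequence $p_0,\dots,p_L$ with
\[
|s-t|/a-b\le\dist(p_s,p_t)\le a|s-t|\qquad\text{whenever }|s-t|\le\ell
\]
satisfies $\dist(p_0,p_L)\ge L/a'-b'$ and, for all $t$,
\[
\dist(p_0,p_L)\ge\dist(p_0,p_t)+\dist(p_t,p_L)-b'.
\]
Apply this to the images of $o$ under the prefixes of a word. By domination we can choose $a,b$ so that the hypothesis holds strictly for all nonempty words of $\cL$. For words of $\cL[\ell]$ it involves only finitely many products, so it persists in a complex neighborhood. The conclusions give the bound on $\delta$ and the inequality $\|A_{uv}\|\ge e^{-b'/2}\|A_u\|\|A_v\|$. Now apply \eqref{eq:svd} to $M=A_u$ and the vector $A_vx$, where $x$ is a top right singular vector of $A_{uv}$. Transposes are treated in the same way.
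\end{proof}

\subsection{A sufficient condition}
A word $w$ of length $k$ is \emph{optimal for} a pair $(x,c)$ of nonzero real vectors if it maximizes $c^\top A_wx$ among the words of length $k$. For such a triple let $M_{t,t'}$ be the product of the modes applied between times $t$ and $t'$, and put
\[
x_t=M_{0,t}x,\qquad c_t=M_{t,k}^\top c.
\]
The factor applied between $t$ and $t'$ is optimal for $(x_t,c_{t'})$. Hence the words that are optimal for some pair form a language $\cO=\cO(\Sigma)$.

\begin{definition}
$\Sigma$ is \emph{tame} if $\cO$ is dominated and there are $\beta>0$ and a set $\cE$, with a bounded number of words of each length, such that the following holds. Every optimal triple of length $k$ has times $s,s'\in\{0,\dots,k\}$ such that the words applied during $[0,s]$ and $[s',k]$ lie in $\cE$, and for $t<t'$ and $M=M_{t,t'}$,
\begin{align}
|Mx_t|&\ge\beta\|M\||x_t|&&\text{if }t\ge s,\tag{T1}\\
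|M^\top c_{t'}|&\ge\beta\|M\||c_{t'}|&&\text{if }t'\le s',\tag{T2}\\
|c_{t'}^\top Mx_t|&\ge\beta\|M\||x_t||c_{t'}|&&\text{if }t\ge s\text{ and }t'\le s'.\tag{T3}
\end{align}
It has \emph{no transients} if one can take $s=0$ and $s'=k$ whenever $k$ is large.
\end{definition}

\begin{definition}
For words $w,w'$ of equal length, consider $d(U(A_w),U(A_{w'}))$ if their first letters differ, and $d(U(A_w^\top),U(A_{w'}^\top))$ if their last letters differ. Let $\gap(w,w')$ be the least of these numbers, or $\infty$ if neither applies. $\Sigma$ is \emph{separated} if there is $\gamma>0$ such that $\gap(w,w')\ge\gamma$ for all large $L$ and all $w,w'\in\cO_L$.
\end{definition}

Tameness, and separation of a tame tuple, are preserved by similarity and by multiplying $\Sigma$ by a nonzero scalar. Indeed $\cO$ does not change, and by \eqref{eq:svd} the line $U(SMS^{-1})$ is within $O(\delta(M))$ of $S\,U(M)$.

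\begin{proposition}\label{prop:count}
If $\Sigma$ is tame and separated, then $N_k(\Sigma)=O(k^2)$. If it also has no transients, then $N_k(\Sigma)=O(k)$.
\end{proposition}
\begin{proof}
Fix $a\ne0$. Fix a large $L$ such that separation holds at length $L$ and $\delta(A_w)\le\beta\gamma/4$ on $\cO_L$. Call a unit vector $c$ an \emph{edge normal} of $P_k=P_k(\Sigma,a)$ if $c^\top x$ has more than one maximizer on $P_k$. Unless $P_k$ is a point, it has as many edge normals as vertices. An edge normal $c'$ of $P_t$ is a \emph{fork} if two words of length $t$ with different first letters are optimal for $(a,c')$.

Let $c$ be an edge normal of $P_k$, and let $u$ be the longest common prefix of its optimal words. Then $A_u^\top c$, normalized, is a fork at time $t=k-|u|$. We count the forks, and then the normals that lead to each fork.

\emph{There are $O(1)$ forks at each time $t$.} We may assume $t>L$. Let $v,v'$ be the two words of a fork. Suppose that both have $s\le t-L$. By (T1) and \eqref{eq:svd}, each of $A_va$ and $A_{v'}a$ is within $\gamma/4$ of the line $U$ of the corresponding prefix of length $L$. So $d(A_va,A_{v'}a)\ge\gamma/2$. The edge is then not collinear with the origin, and it subtends an angle of at least $\gamma/2$ there. A ray from the origin meets the relative interiors of at most two such edges, so there are at most $8\pi/\gamma$ of them. In the remaining case, one of $v,v'$ consists of fewer than $L$ letters followed by a word of $\cE$. There are $O(1)$ such words, and each is optimal for at most two edge normals.

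\emph{Given a fork $c'$ at time $t$ and the value of $s'$, there are $O(1)$ choices of $u$.} Here $s'$ belongs to some word $uv$ that is optimal for $(a,c)$, so $c_t$ is a positive multiple of $c'$. Let $t\le\tau\le s'-L$. By (T2) and \eqref{eq:svd}, $c_\tau$ is within $\gamma/4$ of $U(M_{\tau,\tau+L}^\top)$. By separation, the direction of $c_\tau$ therefore determines the mode applied at time $\tau$, and with it the direction of $c_{\tau+1}$. By induction $c'$ determines all these modes. The rest of $u$ is determined by at most $L$ letters and one word of $\cE$.

Since $c'$ and $u$ determine $c$, summing over $t$ and $s'$ gives both bounds.
\end{proof}

\section{Three Types of Planar Systems}\label{sec:types}

Call $\Sigma$ \emph{irreducible} if its modes have no common real eigenline. Say that $\Sigma$ \emph{surrounds the origin} if there is $t_0$ with $0\in\inte P_{t_0}(\Sigma,a)$ for all $a\neq0$. The condition $0\in\inte P_t(\Sigma,a)$ is open in $(\Sigma,a)$, and it persists when $t$ increases.

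Suppose that all modes have positive entries, and let $Q$ be the interval of lines that meet the closed second quadrant outside the origin. The maps $A_i^{-1}$ send $Q$ into its interior and contract its Hilbert metric. Let $J\subset Q$ be the smallest interval containing their limit set $\bigcap_L\bigcup_{|w|=L}A_w^{-1}Q$. It depends continuously on $\Sigma$ and is the hull of the intervals $A_i^{-1}J$. So each endpoint of $J$ is sent to an endpoint of $J$ by some mode. The tuple has \emph{simple ends} if this mode is unique for each endpoint, both for $(A_i)$ and for $(A_i^\top)$.

\begin{definition}
A tuple $\Sigma$ has
\begin{itemize}
\item \emph{type R} if it surrounds the origin and, in some Euclidean norm, one mode is $r$ times a rotation other than $\pm I$, while the other modes have norm less than $r$;
\item \emph{type H} if it is irreducible, surrounds the origin, and $|\det A_i|<\rho^2$ for all $i$;
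\item \emph{type C} if it is irreducible and $\Sigma$ or $-\Sigma$ is similar to a tuple with positive entries and simple ends.
\end{itemize}
Let $\cG$ consist of the tuples of type R and the separated tuples of types H and C.
\end{definition}

Call $\Sigma$ \emph{generic} if its entries are algebraically independent over $\mathbb Q$. Almost every tuple is generic. A generic tuple lies in no semialgebraic set that is defined over $\mathbb Q$ and has empty interior. This section proves the following two propositions.

\begin{proposition}\label{prop:types}
Tuples of type R have the oligo-vertex property. Tuples of type H are tame with no transients, and tuples of type C are tame. Each type is an open set, and so is $\cG$.
\end{proposition}

\begin{proposition}\label{prop:class}
Every generic tuple has type R, H or C. Under the hypotheses of Theorem~\ref{thm:rot}, so does $(R_\theta A_i)_i$ for all but countably many $\theta$.
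\end{proposition}

\subsection{Tameness}
\begin{lemma}\label{lem:growth}
Let $\Sigma$ be irreducible. Then $\|A_w\|\le C\rho^{|w|}$ for all $w$. Let $Z$ be a compact set of unit vectors $x$, each with $0\in\inte P_t(\Sigma,x)$ for some $t$. Then there are $t_0$ and $\beta_0>0$ such that
\[
\max_{|w|=k}c^\top A_wx\ge\beta_0\rho^k|c|\qquad\text{for all }x\in Z,\ c\in\R^2,\ k\ge t_0.
\]
\end{lemma}
\begin{proof}
Barabanov's theorem~\cite{Ba,Wi}, applied to the irreducible tuple $(A_i^\top)$, gives a norm with $\max_i|A_i^\top c|_*=\rho|c|_*$ for all $c$. This proves the first claim. By compactness there are $t_0$ and $r>0$ such that $P_{t_0}(\Sigma,x)$ contains the disc of radius $r$ about $0$ for every $x\in Z$. The maximum is then at least $r\max_{|u|=k-t_0}|A_u^\top c|$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:types}]
\emph{Type R.} Applying the rotating mode to $P_{t_0}$ shows that, for $k\ge t_0$, the polygon $P_k$ contains a disc about $0$ of radius $\beta_0r^k|a|$, with $\beta_0>0$ fixed. Each use of another mode reduces $|x(k)|/r^k$ by a fixed factor. A word that gives a vertex therefore has at most $\kappa$ other letters, for some constant $\kappa$. Hence $N_k=O(k^\kappa)$.

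\emph{Type H.} Apply Lemma~\ref{lem:growth} with $Z$ the unit circle. An optimal triple of length $k\ge t_0$ satisfies $c_{t'}^\top M_{t,t'}x_t\ge\beta_0\rho^k|x||c|$. Also
\[
|x_t|\le C\rho^t|x|,\qquad\|M_{t,t'}\|\le C\rho^{t'-t},\qquad|c_{t'}|\le C\rho^{k-t'}|c|.
\]
This gives (T3) for all $t<t'$, and so (T1) and (T2). Moreover $\|A_w\|\ge\beta_0\rho^k$, so $\delta(A_w)\le\beta_0^{-2}(\max_i|\det A_i|/\rho^2)^k$ and $\cO$ is dominated. For $k<t_0$ take $s=k$ and $s'=0$, and let $\cE$ be the set of words shorter than $t_0$.

\emph{Type C.} We may assume that the entries are positive. The four entries of any nonempty product are then within a bounded ratio of each other. By contraction of the Hilbert metric, $\delta(A_w)\le C\lambda^{|w|}$ for all words. Let $s$ be the first time with $x_s\in\pm\R^2_+$, or $k$ if there is none. Let $s'$ be the last time with $c_{s'}\in\pm\R_+^2$, or $0$ if there is none. Then (T1)--(T3) hold.

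It remains to construct $\cE$. By symmetry under transposition, it suffices to bound, uniformly in $L$, the number of words of length $L$ that are optimal for some $(x,c)$ with $x_L\notin\pm\R^2_+$. For such a word, $x_t$ lies in $M_{t,L}^{-1}Q$. This interval meets $J$ and has length $O(\lambda^{L-t})$. The coordinates of $x_L$ have opposite signs, so there is no cancellation in $x_t=M_{t,L}^{-1}x_L$. Hence
\begin{equation}\label{eq:small}
|x_L|\le C\sigma_2(M_{t,L})|x_t|=O\big((\lambda\rho)^{L-t}|x_t|\big).
\end{equation}

We claim that every $y$ whose line is interior to $J$ has $0\in\inte P_t(\Sigma,y)$ for some $t$. Choose long words $w_\pm$ of equal length such that the intervals $A_{w_\pm}^{-1}Q$ contain the two endpoints of $J$, and the line of $y$ lies strictly between these intervals. As a vector crosses the second quadrant from $e_2$ to $-e_1$, its image under a positive matrix $M$ passes from $\inte\R^2_+$ to $-\inte\R_+^2$, and the passage takes place on $M^{-1}Q$. So one of $A_{w_\pm}y$ is positive and the other is negative. By irreducibility two modes have different Perron directions. Applying a high power of each to both vectors gives four points whose convex hull has $0$ in its interior. This proves the claim.

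By irreducibility $J$ is not a point. Choose $\varepsilon>0$ so small that the $\varepsilon$-neighborhoods of its endpoints are disjoint, and that a mode can send a line $\varepsilon$-close to an endpoint $r$ to a line $\varepsilon$-close to an endpoint $r'$ only if it sends $r$ to $r'$. Apply Lemma~\ref{lem:growth} to the part of $J$ at distance at least $\varepsilon$ from both endpoints. If $x_t$ lies in that part and $L-t\ge t_0$, optimality gives $|x_L|\ge\beta_0\rho^{L-t}|x_t|$. For large $L-t$ this contradicts \eqref{eq:small}. So there is a constant $t_1$ such that $x_t$ is $\varepsilon$-close to an endpoint for all $t\le L-t_1$. Since the ends are simple, the endpoint near $x_0$ determines all modes applied before time $L-t_1$. There are thus at most $2m^{t_1}$ such words.

\emph{Openness.} The three types are open, by continuity of $\rho$~\cite{Ju}, of $J$, and of the invariant ellipse of a matrix with nonreal eigenvalues. Let $\Sigma$ be separated and of type H or C. Optimality is a closed condition on the tuple and on unit vectors $x,c$. So for any fixed $L$, all nearby $\Sigma'$ satisfy $\cO(\Sigma')\subseteq\cO(\Sigma)[L]$. Take $L\ge\ell$ large, with $C\lambda^L<\gamma/8$ in Lemma~\ref{lem:dom}. By continuity, gaps in $\cO_L(\Sigma')$ are at least $\gamma/2$ for $\Sigma'$ near $\Sigma$. By Lemma~\ref{lem:dom}, gaps between longer words are at least $\gamma/4$.
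\end{proof}

\subsection{Classification}
\begin{lemma}\label{lem:free}
Let $(B_i)$ be generic, let $p,p'$ be nonempty words, and let $r,r'$ be eigenlines of $B_p,B_{p'}$. If $B_ur=B_{u'}r'$, then the infinite words $uppp\cdots$ and $u'p'p'p'\cdots$ are equal.
\end{lemma}
\begin{proof}
Consider $g=upu^{-1}$ and $g'=u'p'u'^{-1}$ in the free group. Their matrices share an eigenvector, which is equivalent to $\det(B_gB_{g'}-B_{g'}B_g)=0$. By genericity this is an identity in the entries. Evaluate it at free generators of a Schottky subgroup of $SL_2(\R)$, in which elements with a common eigenvector commute. It follows that $g$ and $g'$ commute, so they are powers of one element. Their exponent sums are positive, so $g^a=g'^b$ for some $a,b>0$. Taking high powers gives the claim.
\end{proof}

\begin{lemma}\label{lem:generic}
The tuples in Proposition~\ref{prop:class} have the following properties.
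\begin{enumerate}
\item[(G1)] No two modes share a complex eigenvector.
\item[(G2)] The eigenvalue ratio of a product of one or two modes is not a root of unity.
\item[(G3)] If a mode $A_i$ is a scaled rotation for some Euclidean norm, then in that norm $\|A_i^{-1}A_j\|\ne1$ for $j\ne i$.
\item[(G4)] Let $(B_i)$ be $(A_i)$, $(A_i^{-1})$ or $(A_i^{-\top})$. Let $I$ be a proper closed interval of lines, not a point, with $B_iI\subseteq I$ for all $i$. If each endpoint is the image of an endpoint under some $B_i$, then that $i$ is unique.
\end{enumerate}
\end{lemma}
\begin{proof}
For a generic tuple, (G1)--(G3) each exclude countably many semialgebraic sets with empty interior. For (G3), this is seen by scaling $A_j$. In (G4), following preimages writes each endpoint as $B_ur$ with $r$ an eigenline of some $B_p$. Two choices of $i$ would contradict Lemma~\ref{lem:free}.

Now consider $(R_\theta A_i)_i$, with $\theta$ taken modulo $\pi$. For $i\neq j$ the matrix $T=(R_\theta A_i)^{-1}R_\theta A_j=A_i^{-1}A_j$ does not depend on $\theta$. It is not scalar, because the condition numbers differ.

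(G1) A common eigenvector spans one of the at most two eigenlines of $T$. If the same line serves for two angles, it is an eigenline of a nontrivial rotation, so it is spanned by $(1,\pm\ii)^\top$. It is then also an eigenline of $A_i$, which forces $A_i$ to have condition number $1$.

(G2) Identify $\R^2$ with $\C$ and write $A_jz=\alpha_jz+\beta_j\bar z$, where $|\alpha_j|>|\beta_j|$. The trace of a product of $q$ rotated modes is a trigonometric polynomial in $\theta$. Its coefficient of $e^{\ii q\theta}$ is a product of $\alpha_j$'s, so it is not constant. The determinant is constant. Hence each eigenvalue ratio occurs for finitely many angles.

(G3) Put $A=A_i/\sqrt{\det A_i}$, which is not orthogonal. If $R_\theta A$ preserves a positive definite form $F$, then $\tr F=\tr(A^{-\top}FA^{-1})$. So $F$ lies in a fixed plane $\Pi$ of symmetric matrices. Different angles give nonproportional forms, since otherwise $F$ would be scalar and $A$ orthogonal. If $\|T\|=1$ in the norm of $F$, then $\det(F-T^\top FT)=0$. Suppose that this happens for infinitely many angles. Then this quadratic function of $F$ vanishes on $\Pi$. Choose coordinates in which $\Pi$ consists of the matrices $\diag(p,q)$. In these coordinates the function is
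\[
pq\,\big(1+(\det T)^2-T_{11}^2-T_{22}^2\big)-p^2T_{12}^2-q^2T_{21}^2 .
\]
So $T$ is diagonal and $(1-T_{11}^2)(1-T_{22}^2)=0$. This contradicts $\det(A_i\pm A_j)\ne0$.

(G4) The $B_i$ preserve orientation, so an endpoint of $I$ can only be the image of itself. Uniqueness follows from (G1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Assume (G1)--(G4). Suppose first that $\Sigma$ surrounds the origin and does not have type H. Since $|\det A_i|\le\sr(A_i)^2\le\rho^2$, some mode $A_i$ has both eigenvalues of modulus $\rho$. By (G2), in suitable coordinates it is $\rho$ times an irrational rotation. Every rotation $R$ is then a limit of powers of $A_i/\rho$, so by Lemma~\ref{lem:growth} the powers of $RA_j/\rho$ are bounded. Choosing $R$ so that $RA_j$ is symmetric gives $\|A_j\|\le\rho$. For $j\ne i$ the inequality is strict by (G3), and $\Sigma$ has type R.

Now suppose that $\Sigma$ does not surround the origin. Let $Y$ be the set of $a\ne0$ such that $0\notin\inte P_t(\Sigma,a)$ for all $t$. By compactness $Y$ is not empty. It is closed in $\R^2\setminus\{0\}$ and invariant under scalars and modes.

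We show that $A_1$ has real eigenvalues. Otherwise, in suitable coordinates, it is a positive multiple of an irrational rotation $R_\varphi$. By (G1), the continuous function $g(x)=\arg(A_2x)-\arg x-\varphi$ is not constant modulo $2\pi$. So it takes a value $\alpha$ with $\alpha/\pi$ irrational. Start from $a\in Y$. Apply $A_1$ until $g$ is very close to $\alpha$, then apply $A_2$, and repeat this $j$ times. Finish with $A_1$ up to a large time $t$. The final argument is as close as we wish to $\arg a+t\varphi+j\alpha$. Finitely many values of $j$, with a common $t$, give points that lie in no closed half-plane through $0$. This contradicts $a\in Y$.

By (G2) the eigenvalues of $A_1$ have different moduli. Replacing $\Sigma$ by $-\Sigma$ if necessary, assume that the dominant one is positive, with eigenvector $u$. By (G1), $Y$ contains a vector off the other eigenline, and iterating $A_1$ shows that $u\in Y$. The convex cones generated by $P_t(\Sigma,u)$ increase with $t$, and each lies in a half-plane. The closure $\Gamma$ of their union is therefore an invariant convex cone other than $\R^2$. By (G1) it is not a ray, a line or a half-plane. So it is a sector, and by construction $\Gamma=\sum_iA_i\Gamma$.

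Each boundary ray $e$ of $\Gamma$ is thus $A_ie'$ for some mode $A_i$ and boundary ray $e'$. These are unique by (G4). Let $\mu_e>0$ be the absolute value of the angular derivative of $A_i$ at $e'$. Consider the two linear equations
\[
\varepsilon_e-\mu_e\varepsilon_{e'}=1 .
\]
Their determinant is the product, over the cycles of the map $e\mapsto e'$, of $1-\prod\mu_e$. The product of the $\mu_e$ along a cycle is the modulus of a real eigenvalue ratio, so it is not $1$ by (G2). Hence the equations have a solution. Turn each ray $e$ outward through the signed angle $\eta\varepsilon_e$, where $\eta>0$ is small. The image of the new $e'$ under $A_i$ is displaced outward from $e$ by $\eta\mu_e\varepsilon_{e'}+O(\eta^2)<\eta\varepsilon_e$. All other images of boundary rays were interior and remain so. Every mode therefore maps the new sector strictly inside itself. With its boundary rays as axes all entries are positive, and the ends are simple by (G4). So $\Sigma$ has type C.
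\end{proof}

\section{Separation in One-Parameter Families}\label{sec:family}

We use two kinds of families $\Sigma_\tau=(G_\tau A_1,\dots,G_\tau A_m)$. Each comes with a coordinate $z$ on complex lines, a unit vector $e$ with $z(e)=0$, and a number $\zeta$ such that $G_\tau$ acts by $z\mapsto\zeta z$.
\begin{enumerate}
\item[(a)] The $A_i$ have positive determinants, $\tau\in\R$, and
\[
G_\tau=R_\tau,\qquad z=\frac{x_1+\ii x_2}{x_1-\ii x_2},\qquad e=\frac{(1,\ii)^\top}{\sqrt2},\qquad\zeta=\exp(2\ii\tau).
\]
\item[(b)] The $A_i$ have positive entries, $0<\tau<1$, and
\[
G_\tau=\frac12\begin{bmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{bmatrix},\qquad z=\frac{x_1-x_2}{x_1+x_2},\qquad e=\frac{(1,1)^\top}{\sqrt2},\qquad\zeta=\tau.
\]
\end{enumerate}
In both cases the M\"obius maps $\phi_i$ and $\psi_i$ induced by $A_i$ and $A_i^\top$ send the unit disc $\D=\{|z|<1\}$ into itself. The family is \emph{admissible} if the points $\phi_i(0)$ are distinct and the points $\psi_i(0)$ are distinct.

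For $\alpha>0$, call a tuple \emph{$\alpha$-resonant} if
\[
\limsup_{L\to\infty}\frac1L\log\#\{(w,w')\in\cO_L^2:\gap(w,w')\le e^{-\alpha L}\}\ \ge\ 2h(\cO),
\]
where $\log0=-\infty$. Theorem~\ref{thm:rot} follows from the next two propositions.

\begin{proposition}\label{prop:res}
A tame tuple that is not separated is $\alpha$-resonant for some $\alpha>0$.
\end{proposition}

\begin{proposition}\label{prop:dim}
In an admissible family, the set of $\tau$ for which $\Sigma_\tau$ is tame and $\alpha$-resonant for some $\alpha>0$ has Hausdorff dimension zero.
\end{proposition}

\subsection{The exchange argument}
\begin{proof}[Proof of Proposition~\ref{prop:res}]
Put $h=h(\cO)$, take $\lambda$ from Lemma~\ref{lem:dom}, and let $\alpha=\frac15\log(1/\lambda)$.

Suppose that $h=0$. For every $L$ there are two optimal words of a common length at least $L$ whose gap is at most $\lambda^L$. By Lemma~\ref{lem:dom}, their prefixes or their suffixes of length $L$ have gap $O(\lambda^L)$. One such pair for each large $L$ is enough for resonance. From now on let $h>0$.

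\emph{Step 1: many words with almost the same boundary data.} Let $\cR$ be the set of words that are optimal for some pair, called a witness, for which the inequality in (T3) holds for all $t<t'$. This set is closed under taking factors. Tameness gives $|\cO_k|=O(k^2\max_{j\le k}|\cR_j|)$. So $\cR$ is a language of entropy $h$, and $|\cR_{4L}|\ge e^{4hL}$.

Write each word of $\cR_{4L}$ as $q'qpp'$, with four factors of length $L$. Since $|\cO_L|=e^{hL+o(L)}$, some choice of $q',p'$ occurs with $e^{2hL-o(L)}$ pairs $(q,p)$. For each of them, let $(x,c)$ be the normalization of $(x_L,c_{3L})$. It is a witness for $qp$. By \eqref{eq:svd}, $x$ and $c$ are within $O(\lambda^L)$ of the lines $U(A_{p'})$ and $U(A_{q'}^\top)$. Fixing signs, we retain at least a quarter of the pairs, and all retained witnesses are within $O(\lambda^L)$ of one pair $(x^*,c^*)$ of unit vectors.

\emph{Step 2: their values almost agree.} Put $v(q,p)=c^{*\top}A_qA_px^*$. For a retained pair and large $L$, (T3) gives $|v(q,p)|\ge\frac\beta2\|A_qA_p\|$. Hence, for the witness $(x,c)$ of \emph{any} retained pair,
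\[
c^\top A_qA_px=v(q,p)\big(1+O(\lambda^L)\big).
\]
Of two retained words, each is at least as good as the other for its own witness. So the ratio of any two retained values is $1+O(\lambda^L)$.

\emph{Step 3: exchange.} The retained pairs form a bipartite graph with $e^{2hL-o(L)}$ edges, whose sides have at most $e^{hL+o(L)}$ vertices. Two applications of the Cauchy--Schwarz inequality give $e^{4hL-o(L)}$ quadruples $(q_1,q_2,p_1,p_2)$, with repetitions allowed, in which all four pairs $(q_i,p_j)$ are retained. Put $y_j=A_{p_j}x^*$, $z_i=A_{q_i}^\top c^*$ and $v_{ij}=z_i^\top y_j$. By Step 2,
\[
d(y_1,y_2)\,d(z_1,z_2)=\frac{|v_{11}v_{22}-v_{12}v_{21}|}{|y_1||y_2||z_1||z_2|}=O(\lambda^L).
\]
So one of the two factors is $O(\lambda^{L/2})$. By symmetry, assume that it is the first for at least half of the quadruples. We obtain $e^{2hL-o(L)}$ pairs $(p_1,p_2)$ with $d(A_{p_1}x^*,A_{p_2}x^*)=O(\lambda^{L/2})$.

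\emph{Step 4: removing the common prefix.} Choose $0<\varepsilon\le\frac12$ with $(\min_i\delta(A_i))^\varepsilon\ge\lambda^{1/4}$. At most $e^{(2-\varepsilon)hL+o(L)}$ pairs have a common prefix of length at least $\varepsilon L$, and we discard them. Write each remaining pair as $(uw_1,uw_2)$, where $w_1$ and $w_2$ have different first letters. Fix the most frequent length $j=|u|$, and then the most frequent $u$. This leaves at least $e^{2hL-hj-o(L)}$ distinct pairs $(w_1,w_2)$ in $\cO_{L-j}$.

Since $\delta(A_u)\ge\lambda^{L/4}$, the second inequality in \eqref{eq:svd} gives $d(A_{w_1}x^*,A_{w_2}x^*)=O(\lambda^{L/4})$. By (T3), $|A_{w_i}x^*|\ge\frac\beta2\|A_{w_i}\|$, so $A_{w_i}x^*$ is within $O(\lambda^{L/2})$ of $U(A_{w_i})$. Thus $\gap(w_1,w_2)=O(\lambda^{L/4})$ for at least $e^{2h(L-j)-o(L)}$ pairs of length $L-j\ge L/2$. So the tuple is $\alpha$-resonant.
\end{proof}

\subsection{Analytic continuation}
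\begin{lemma}\label{lem:analytic}
Let a family be admissible, and let $\cL$ be dominated at $\Sigma_{\tau_0}$. There are $\ell,\nu,L_0,C$, a number $\lambda<1$ and an open interval $I\ni\tau_0$ with the following property. For all $L\ge L_0$, all $w,w'\in\cL[\ell]_L$ and all $\varepsilon\in[\lambda^L,1]$, the set of $\tau\in I$ at which $\gap(w,w')\le\varepsilon$ is covered by $2\nu$ intervals of length $C\varepsilon^{1/\nu}$.
\end{lemma}
\begin{proof}
Extend the family holomorphically to $\zeta$ in a small disc $\Delta\not\ni0$ about the value $\zeta_0$ that corresponds to $\tau_0$. Write $A_w(\zeta)$ for its products. Take $\ell,C,\lambda$ from Lemma~\ref{lem:dom}, with $\Delta$ so small that the lemma applies. For $w=i_1\cdots i_L$, the line through $A_w(\zeta)e$ has coordinate $\zeta f_w(\zeta)$, where
\[
f_w(\zeta)=\phi_{i_1}\big(\zeta\,\phi_{i_2}(\cdots\zeta\,\phi_{i_L}(0)\cdots)\big).
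\]
This rational function satisfies $|f_w|<1$ on $\D$ and $f_w(0)=\phi_{i_1}(0)$.

We next bound it on $\Delta$. If the unit vector $y$ spans $U(M^\top)$, then $|Me|\ge\|M\||y^\top e|$. For $M=A_w(\zeta_0)$, the top singular vectors are real in case (a) and positive in case (b). So $|y^\top e|\ge1/\sqrt2$, and $U(M)$ lies in $\overline\D$. Fix $L_0$ with $C\lambda^{L_0}\le1/100$. Apply continuity to the finitely many words of length $L_0$, and Lemma~\ref{lem:dom} to the longer ones. After shrinking $\Delta$, we get $|y^\top e|\ge\frac12$ and $d(U(A_w(\zeta)),\overline\D)\le\frac1{10}$ for all $\zeta\in\Delta$ and all $w\in\cL[\ell]$ of length $L\ge L_0$. By \eqref{eq:svd},
\begin{equation}\label{eq:close}
d\big(A_w(\zeta)e,\,U(A_w(\zeta))\big)\le2C\lambda^L.
\end{equation}
The line $z=\infty$ is at distance $1/\sqrt2$ from $\overline\D$. So the functions $f_w$ are holomorphic and uniformly bounded on the connected open set $\D\cup\Delta$.

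Consider all differences $f=f_w-f_{w'}$ in which the first letters of $w$ and $w'$ differ. They form a normal family on $\D\cup\Delta$. By admissibility $|f(0)|$ is bounded below, so no limit function vanishes identically, even on $\Delta$. Take smaller concentric discs $\Delta''\Subset\Delta'\Subset\Delta$. By Hurwitz's theorem there is $\nu\ge1$ such that each $f$ has at most $\nu$ zeros $\zeta_j$ in $\Delta'$, counted with multiplicity. Write $f=g\prod_j(\zeta-\zeta_j)$. By the maximum principle the functions $g$ are uniformly bounded on $\Delta$. They have no zeros in $\Delta'$, and no limit of them vanishes identically. By Hurwitz's theorem again, $|g|$ is uniformly bounded below on $\Delta''$.

If $d(U(A_w(\zeta)),U(A_{w'}(\zeta)))\le\varepsilon$, then \eqref{eq:close} gives $|f(\zeta)|=O(\varepsilon)$. For $\zeta\in\Delta''$ and small $\varepsilon$, this places $\zeta$ within $O(\varepsilon^{1/\nu})$ of some $\zeta_j$. This gives $\nu$ intervals of parameters. For $\varepsilon$ bounded below the covering is trivial.

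If the last letters differ, apply the same argument to $A_w(\zeta)^\top e$. Its coordinate is
\[
\psi_{i_L}\big(\zeta'\psi_{i_{L-1}}(\cdots\zeta'\psi_{i_1}(0)\cdots)\big),
\]
where $\zeta'=1/\zeta$ in case (a) and $\zeta'=\zeta$ in case (b). This gives $\nu$ more intervals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
For each parameter $\tau$ in question, apply Lemma~\ref{lem:analytic} to $\cO(\Sigma_\tau)$ and put $\cL=\cO(\Sigma_\tau)[\ell]$. We may take the constants and the endpoints of $I$ to be rational. Resonance persists when $\alpha$ decreases, so we may also take $\alpha$ rational with $e^{-\alpha}\ge\lambda$. There are countably many choices of these data. Fix one, and let $E$ be the set of $\tau\in I$ such that $\Sigma_\tau$ is $\alpha$-resonant and $\cO(\Sigma_\tau)\subseteq\cL$. It suffices to prove that $\dim_HE=0$.

Let $\eta>0$. For $\tau\in E$ choose $\ell'\ge\ell$ such that $\cL'=\cO(\Sigma_\tau)[\ell']\subseteq\cL$ has entropy $h'<h(\cO(\Sigma_\tau))+\eta$. Again there are countably many choices. Let $E'$ be the part of $E$ that belongs to one language $\cL'$.

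Apply Lemma~\ref{lem:analytic} with $\varepsilon=e^{-\alpha L}$ to all pairs in $\cL'_L$. For large $L$ we obtain a list of at most $e^{(2h'+\eta)L}$ intervals of length $r_L=Ce^{-\alpha L/\nu}$. By resonance, each $\tau\in E'$ lies in at least $e^{(2h'-3\eta)L}$ members of the list, for infinitely many $L$. Divide $\R$ into half-open cells of length $r_L$. Each interval meets at most two cells, so at most $2e^{4\eta L}$ cells meet that many members. Every point of $E'$ lies in such a cell for infinitely many $L$. The series $\sum_Le^{4\eta L}r_L^{\,s}$ converges for $s>4\eta\nu/\alpha$, so $\dim_HE'\le4\eta\nu/\alpha$. The same bound holds for $E$. Since $\nu$ and $\alpha$ were fixed before $\eta$, we may let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
Consider the family (a). If $\phi_i(0)=\phi_j(0)$, then $e$ is an eigenvector of $A_i^{-1}A_j$. That matrix is then a scaled rotation, so $A_i$ and $A_j$ have the same condition number and $i=j$. The same holds for the transposes, so the family is admissible. By Propositions~\ref{prop:types}--\ref{prop:dim}, the set of $\theta$ with $\Sigma_\theta\notin\cG$ has dimension zero. It is closed because $\cG$ is open.
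\end{proof}

\section{Pairs of Matrices and Almost Every Tuple}\label{sec:pairs}

A mode with negative determinant exchanges the disc of family (a) with its exterior. For pairs we replace analytic continuation by the symmetrization of Laskawiec~\cite[Sections~5 and~6]{La}.

\begin{proposition}\label{prop:pair}
A generic pair $(A,B)$ of type H with $\det B<0$ is separated.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:growth}, $\|A_w\|/\rho^{|w|}$ is bounded below on $\cO$. We claim that, for some word $p$, every optimal word is a concatenation of boundedly many letters and powers of $p$.

Put $N=AB-BA$ and $S=R_{\pi/2}N$. The matrices $N$, $NA$ and $NB$ have trace zero, so $S$, $SA$ and $SB$ are symmetric. By (G1), $S$ is nonsingular. If $S$ is definite, then $A$ and $B$ are self-adjoint for the inner product $\pm S$, and their norms equal their spectral radii. These differ by genericity, and the larger is $\rho$. So the other letter occurs boundedly often, as claimed.

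If $\det S<0$, then $SB$ is definite. Each matrix $SBA^jB$ is symmetric, so $A^jB$ is self-adjoint for the inner product $\pm SB$. In the corresponding norm
\[
\|A^jB\|=r_j\rho^{j+1},\qquad r_j=\sr(A^jB)/\rho^{j+1}\le1.
\]
Every product is a product of blocks $A^jB$ followed by a power of $A$. There are two cases.
\begin{itemize}
\item If $\sr(A)<\rho$, then $r_j\to0$ and $\|A^j\|/\rho^j\to0$. So all exponents in an optimal word are bounded. The numbers $\sr(A^jB)^{1/(j+1)}$ are homogeneous of different degrees in $B$, so they are distinct by genericity. Hence at most one $r_j$ equals $1$, and the other blocks occur boundedly often.
\item If $\sr(A)=\rho$, then $A$ has a simple dominant eigenvalue, because $|\det A|<\rho^2$. Let $\Pi$ be its spectral projection. Then $r_j=\sr(A^jB)/\sr(A)^{j+1}$ tends to $|\tr(\Pi B)|/\sr(A)$. These expressions are homogeneous of degree one in $B$, so by genericity none of them equals $1$. Hence $\sup_jr_j<1$, and $B$ occurs boundedly often.
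\end{itemize}
This proves the claim.

Suppose that separation fails for words with different first letters. By compactness and Lemma~\ref{lem:dom}, there are two infinite words with different first letters, all of whose prefixes are optimal, along which the lines $U$ have the same limit. By the claim these words have the form $uppp\cdots$ and $u'ppp\cdots$. By domination $A_p$ has a dominant eigenline $r$, and the two limits are $A_ur$ and $A_{u'}r$. This contradicts Lemma~\ref{lem:free}. For different last letters, use the transposes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Openness of $\cG$ and the bounds on $N_k$ follow from Propositions~\ref{prop:count} and~\ref{prop:types}. Let $\cB$ be the Borel set of tuples of type H or C that are not separated. By Proposition~\ref{prop:class}, it suffices to show that $\cB$ is null in each of the three classes. By Propositions~\ref{prop:res} and~\ref{prop:dim}, every admissible family meets $\cB$ in a null set of parameters.

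(i) Almost every tuple with positive determinants gives an admissible family (a). By Fubini's theorem there is $\tau$ such that $R_\tau\Sigma\notin\cB$ for almost every such $\Sigma$. The map $\Sigma\mapsto R_\tau\Sigma$ is a linear bijection of the class, so $\cB$ is null in it.

(ii) In the same way, for almost every $\tau\in(0,1)$ the set $\cB$ is null in the image of the positive tuples under $G_\tau$. These images exhaust the positive tuples as $\tau\to1$.

(iii) Up to sign, each tuple of type C is similar to a positive tuple by a rational matrix. So (ii) shows that the type C part of $\cB$ is null, for every $m$. Pairs of type H are covered by (i) and Proposition~\ref{prop:pair}.
\end{proof}

\begin{corollary}\label{cor:int}
Fix $m$ and one of the classes of Theorem~\ref{thm:ae}. Among the integer tuples in that class with entries in $[-M,M]$, the proportion that lie in $\cG$ tends to $1$ as $M\to\infty$. For each fixed $\Sigma\in\cG$, the algorithm of~\cite{WH} solves \textup{(P)} with polynomially many arithmetic operations and evaluations of $f$. The number is $O(K^2\log K)$ for type H and $O(K^3\log K)$ for type C.
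\end{corollary}
\begin{proof}
The set $\cG$ is open, invariant under positive scaling, and of full measure in the class, whose boundary is null. The first claim follows by rescaling the integer points to the unit cube. The rest follows from the bound $O(\sum_{k\le K}N_k\log(2N_k))$ on the number of operations for fixed $m$~\cite[Proposition~3]{WH}.
\end{proof}

\section{Dimension Three and Higher}\label{sec:high}

The construction uses the classical self-affinity of the parabola, made stable by a ping-pong argument.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
For $i=1,\dots,m$ put
\[
u_i=(1,i,i^2,0,\dots,0)^\top,\qquad c_i=-(i^2,-2i,1,0,\dots,0)^\top,
\]
so that $c_i^\top u_j=-(i-j)^2$. Choose narrow closed convex cones $\Gamma_i$ about $u_i$ and $\Gamma_i^*$ about $c_i$ with the following properties. Away from $0$, the first coordinate is positive on each $\Gamma_i$ and the third coordinate is negative on each $\Gamma_i^*$. Moreover, $c^\top x<0$ for all nonzero $c\in\Gamma_i^*$ and $x\in\Gamma_j$ with $i\ne j$.

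Let $S_i$ map $(x_1,x_2,x_3)$ to $(x_1,\,x_2+ix_1,\,x_3+2ix_2+i^2x_1)$ and fix the other coordinates. Put
\[
A_i=S_i\diag(1,\lambda,\lambda^2,\lambda,\dots,\lambda)S_i^{-1}.
\]
As $\lambda\to0^+$ we have $A_i\to u_ie_1^\top$ and $\lambda^2A_i^{-\top}\to-c_ie_3^\top$. So for small $\lambda$, and for all tuples close enough to this one, the determinants are positive and
\[
A_i\Gamma_j\subseteq\Gamma_i,\qquad A_i^{-\top}\Gamma_j^*\subseteq\Gamma_i^*\qquad\text{for all }i,j.
\]
Take $a=u_1$. For a word $w$ put $c_w=A_w^{-\top}c_1$, so that $c_w^\top A_wa=0$. If $w'\ne w$ has the same length, write $w=uiv$ and $w'=ujv'$ with letters $i\ne j$. Then
\[
c_w^\top A_{w'}a=(A_{iv}^{-\top}c_1)^\top(A_{jv'}a)<0.
\]
So the $m^k$ points $A_wa$ with $|w|=k$ are distinct vertices of $P_k(\Sigma,a)$.
\end{proof}

\section{Open Problems and Conclusions}\label{sec:open}

In the three planar classes of Theorem~\ref{thm:ae}, the oligo-vertex property is typical and, typically, stable under perturbation. From dimension three on, exponential growth can be stable as well. We close with three questions.
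\begin{enumerate}
\item Does almost every planar tuple have the oligo-vertex property? The only case left is type H with $m\ge3$ and some negative determinant. Propositions~\ref{prop:count}--\ref{prop:res} apply there too. What is missing is the step in Lemma~\ref{lem:analytic} which shows that no limit function vanishes identically.
\item Does every rational planar tuple have the property, as asked in~\cite{WH}? Corollary~\ref{cor:int} gives it only for a set of density one in each of the three classes.
\item Is $N_k(\Sigma)\le k^{1+o(1)}$ for almost every tuple of type R?
\end{enumerate}

\end{document}
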